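# Linear widths of interpolated bodies and the limits of linear reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the order of the linear widths in $\ell_q^n$, $q<\infty$, of intersections and of convex hulls of dilates of $\ell_p^n$-balls, $p>1$, for all ranks up to $n/2$. Whenever linear reconstruction is useful at all, a Gaussian matrix is optimal for intersections, and a block diagonal Gaussian matrix with a suitable block size is optimal for convex hulls. In contrast with Gluskin's theorem for a single ball, the linear width can exceed both the Gelfand and the Kolmogorov width by a power of $n$. Over all pairs of 1-symmetric bodies, the largest such ratio is $n^{1/4}$, up to a logarithmic factor.

Keywords: Approximate reconstruction, approximation numbers, Gaussian averages, Gelfand widths, interpolation, Kolmogorov widths, linear widths.

## 1 Introduction

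This note is prompted by a paper of Gordon, Litvak, Mendelson and Pajor [GLMP]. They computed the Gaussian averages of the interpolated bodies $B_{p_0}^n\cap tB_{p_1}^n$, whose polars are convex hulls of two balls, and applied such averages to the recovery of a vector from $k$ linear measurements. Their recovery rule is not linear. We ask how well a point of an interpolated body can be recovered if the rule must be linear too.

Let $T,S\subset\mathbb R^n$ be centrally symmetric convex bodies. The unknown vector lies in $T$, and the error is measured in the norm $\sup_{y\in S}\langle\cdot,y\rangle$. The smallest error of a linear method using $k$ measurements is the *linear width*
$$\lambda_k(T,S)=\min_{\operatorname{rank}A\le k}\|I-A\|_{T,S},\qquad\text{where}\quad \|W\|_{T,S}=\sup_{x\in T,\,y\in S}\langle Wx,y\rangle .$$
In particular, $\lambda_0=\lambda_0(T,S)$ is the error of the zero estimator. We write $\operatorname{rad}T=\sup_{x\in T}\|x\|_2$ and $\ell_*(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$, where $g$ is a standard Gaussian vector.

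Given finitely many distinct exponents $p_i\in[1,\infty]$ and weights $\nu_i>0$, we call $T=\bigcap_i\nu_iB_{p_i}^n$ an *intersection* and $T=\operatorname{conv}\bigcup_i\nu_iB_{p_i}^n$ a *hull*. For real $1\le m\le n$ put, respectively,
$$r_T(m)=\min_i\nu_i\,m^{1/2-1/p_i},\qquad r_T(m)=\max_i\nu_i\,m^{1/2-1/p_i}.\tag{1}$$

The next two theorems answer our question (Section 5 contains fuller statements). In both, $1\le k\le n/2$, all exponents lie in $(1,\infty]$, and the constants depend only on the exponents.

**Theorem A** *If $T$ and $S$ are intersections, then*
$$\lambda_k(T,S)\sim\min\left\{\lambda_0,\ \frac{\ell_*(T)\operatorname{rad}S+\ell_*(S)\operatorname{rad}T}{\sqrt k}\right\}.$$

**Theorem B** *Let $T$ and $S$ be hulls, normalized by $r_T(1)=r_S(1)=1$, and put*
$$\Psi(D)=\max\big\{r_T(D),\ r_S(D),\ r_T(n)\,r_S(n/D),\ r_S(n)\,r_T(n/D)\big\}.$$
*Then*
$$\lambda_k(T,S)\sim\min\left\{\lambda_0,\ \sqrt{\frac nk}\,\min_{1\le D\le n}\Psi(D)+\frac{\ell_*(T)\,\ell_*(S)}{k}\right\}.$$

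A single ball belongs to both classes. Taking for $S$ the polar of $B_q^n$, we obtain the linear widths of both kinds of interpolated bodies in $\ell_q^n$, $1\le q<\infty$. The parameter $D$ in Theorem B is a block size: one cuts the vector into blocks of length $D$ and measures each block separately. This can beat the usual Gaussian estimator by a power of $n$.

The geometric application concerns the Gelfand and Kolmogorov widths
$$d^k(T,S)=\min_{\operatorname{codim}E\le k}\ \sup_{x\in T\cap E,\,y\in S}\langle x,y\rangle,\qquad d_k(T,S)=d^k(S,T).$$
Both are lower bounds for $\lambda_k$, and for arbitrary bodies $\lambda_k$ exceeds neither by more than a factor $1+\sqrt k$ (see [P]). Gluskin [Gl] proved that $\lambda_k\sim\max\{d^k,d_k\}$ when $T$ and $S$ are $\ell_p^n$-balls. This fails for interpolated bodies, already in $\ell_4^n$ (Section 7), and we find how badly it can fail. Call a convex body *1-symmetric* if it is invariant under permutations and sign changes of the coordinates.

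**Theorem C** *There are absolute constants $c,C>0$ with the following properties.*

(i) *For all 1-symmetric bodies $T,S\subset\mathbb R^n$ and $1\le k\le n/2$,*
$$\lambda_k(T,S)\le C\,n^{1/4}\ln(en)\,\max\{d^k(T,S),d_k(T,S)\}.$$

(ii) *Let $n\ge2$, $k=\lfloor n/2\rfloor$, $t=\lfloor\sqrt n\rfloor$, $T=\operatorname{conv}(B_1^n\cup t^{-1}B_\infty^n)$ and $S=B_2^n\cap\sqrt t\,B_1^n$. Then*
$$\lambda_k(T,S)\ge c,\qquad \max\{d^k(T,S),d_k(T,S)\}\le C\,n^{-1/4}\ln(en).$$

The closest earlier work is the following. For two single balls, Theorem A reduces to the results of [Gl]. Kolmogorov widths of intersections were studied by Galeev [Ga] and Vasil'eva [V1, V2]. Their Gelfand widths are estimated, under restrictions on the parameters, in [V3], where linear widths are also considered. For widths of symmetric spaces under regularity assumptions see [H, HM]. As far as we know, neither the formulas above nor the exponent $1/4$ have appeared before.

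Our main tool is a lower bound that treats the entries of $I-A$ separately according to their size (Lemmas 3.2 and 4.2). We do not obtain a general formula when one body is an intersection and the other is a hull.

## 2 Preliminaries and Notation

Throughout, $1\le k\le n/2$, $N=n/k$ and $[n]=\{1,\dots,n\}$. The non-increasing rearrangement of $(|x_i|)$ is $(x_i^*)$. For matrices, $\langle W,Z\rangle=\sum_{i,j}W_{ij}Z_{ij}$, and $W_J$ is the principal submatrix indexed by $J\subset[n]$. The letters $c,C$ denote absolute positive constants that may change from line to line. The constants $c_{\mathcal P},C_{\mathcal P}$ depend only on the set $\mathcal P$ of exponents occurring in $T$ and $S$.

Let $T$ be 1-symmetric, with Minkowski functional $\|\cdot\|_T$. Put
$$\varphi_T(m)=\|e_1+\dots+e_m\|_T,\qquad r_T(m)=\sqrt m/\varphi_T(m).$$
Then $\varphi_T(m)$ and $m/\varphi_T(m)$ are non-decreasing. Equivalently, $r_T(m)/\sqrt m$ is non-increasing and $\sqrt m\,r_T(m)$ is non-decreasing. For intersections and hulls this definition agrees with (1), which we use for all real $m\in[1,n]$. For other bodies we extend $\varphi_T$ by linear interpolation. Both extensions preserve the monotonicity properties.

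Since $\varphi_T(j)\le\varphi_T(m)(1+j/m)$, integration over the level sets of $|x|$ gives
$$\|x\|_T\le\varphi_T(m)\big(\|x\|_\infty+\|x\|_1/m\big).\tag{2}$$
The body $T$ contains $n^{-1/2}r_T(n)B_\infty^n$. Every $x\in T$ satisfies $x_m^*\le r_T(m)/\sqrt m$ and, by averaging over permutations, $\|x\|_1\le\sqrt n\,r_T(n)$. Hence, for 1-symmetric $T,S$ and with maxima over $m\in[n]$,
$$\lambda_0\le\ln(en)\max_m r_T(m)r_S(m),\qquad \operatorname{rad}T\le\sqrt{\ln(en)}\,\max_m r_T(m),\tag{3}$$
$$c\sqrt n\,r_T(n)\le\ell_*(T)\le C\sqrt{n\ln(en)}\,r_T(n).\tag{4}$$

We use three classical results.

*Chevet's inequality* [Ch]. If $G$ is a matrix with independent standard Gaussian entries and $U,V$ are bounded sets, then
$$\mathbb E\sup_{u\in U,\,v\in V}\langle Gu,v\rangle\le C\big(\ell_*(U)\operatorname{rad}V+\ell_*(V)\operatorname{rad}U\big).$$

*Grothendieck's theorem* (see [Pi]). For every $n\times n$ matrix $W$ there are probability vectors $\alpha,\beta$ such that, for all $x,y$,
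$$|\langle Wx,y\rangle|\le C\,\|W\|_{B_\infty^n,B_\infty^n}\Big(\sum_j\alpha_jx_j^2\Big)^{1/2}\Big(\sum_i\beta_iy_i^2\Big)^{1/2}.$$

*Kashin's theorem* [K]. There is a subspace of $\mathbb R^n$ of codimension $\lfloor n/2\rfloor$ on which $\|x\|_2\le Cn^{-1/2}\|x\|_1$.

## 3 Norm estimates for low rank perturbations of the identity

The first lemma is known, and holds for subgaussian matrices as well [Me]. The Gaussian case has a short proof.

**Lemma 3.1** *Let $\kappa\ge1$, let $\Gamma$ be a $\kappa\times n$ matrix with independent standard Gaussian entries, and let $T,S$ be centrally symmetric convex bodies. Then*
$$\mathbb E\,\|I-\kappa^{-1}\Gamma^{\top}\Gamma\|_{T,S}\le C\left(\frac{\ell_*(T)\operatorname{rad}S+\ell_*(S)\operatorname{rad}T}{\sqrt\kappa}+\frac{\ell_*(T)\ell_*(S)}{\kappa}\right).$$

**Proof:** Let $\Gamma'$ be an independent copy of $\Gamma$. The matrices $G=(\Gamma+\Gamma')/\sqrt2$ and $H=(\Gamma-\Gamma')/\sqrt2$ are independent copies of $\Gamma$, and $\Gamma^\top\Gamma-\Gamma'^\top\Gamma'=G^\top H+H^\top G$. By Jensen's inequality, and then Chevet's inequality for fixed $H$,
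$$\mathbb E\|\Gamma^\top\Gamma-\kappa I\|_{T,S}\le2\,\mathbb E\sup_{x\in T,\,y\in S}\langle Hx,Gy\rangle\le C\,\mathbb E\big(\ell_*(HT)\operatorname{rad}S+\ell_*(S)\operatorname{rad}(HT)\big).$$
Rotation invariance gives $\mathbb E\,\ell_*(HT)\le\sqrt\kappa\,\ell_*(T)$. Chevet's inequality gives $\mathbb E\operatorname{rad}(HT)\le C(\ell_*(T)+\sqrt\kappa\operatorname{rad}T)$. $\square$

We now turn to arbitrary matrices of low rank. Call a matrix $Z$ *adapted* to $W$ if all its rows and columns have Euclidean length at most $1$ and $Z_{ij}W_{ij}\ge0$ for all $i,j$. The next proof starts from the familiar comparison of trace and rank.

**Lemma 3.2** *Let $T,S$ be 1-symmetric and let $W=I-A$, where $\operatorname{rank}A\le k$. If $\|W\|_{T,S}\le\lambda_0/8$, then*

(i) $\|W\|_{T,S}\ge cN\,r_T(n)\,r_S(n)$;

(ii) *there is a matrix $Z$ adapted to $W$ with $\langle W,Z\rangle\ge n\sqrt N/64$.*

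**Proof:** Take $x\in T$ and $y\in S$ with $\langle x,y\rangle=\lambda_0$. For a random permutation $\pi$ and independent random signs $\varepsilon_i$, put $\tilde x_i=\varepsilon_ix_{\pi(i)}$ and $\tilde y_i=\varepsilon_i\operatorname{sign}(W_{ii})y_{\pi(i)}$. Then $\mathbb E\langle W\tilde x,\tilde y\rangle=\frac{\lambda_0}{n}\sum_i|W_{ii}|$, so $\sum_i|W_{ii}|\le n/8$.

Let $|J|\ge3n/4$. At least $|J|-k\ge n/4$ eigenvalues of $W_J$ equal $1$. After removing $|J|-k$ of them, the remaining $k$ eigenvalues have sum at most $n/8-n/4=-n/8$. The operator norm dominates the modulus of each eigenvalue, and the Hilbert–Schmidt norm dominates the $\ell_2$-norm of the eigenvalues. Therefore
$$\|W_J\|_{\rm op}\ge\frac N8,\qquad\|W_J\|_{\rm HS}\ge\frac{n}{8\sqrt k}.\tag{5}$$

(i) Take $\alpha,\beta$ from Grothendieck's theorem and let $J=\{i:\alpha_i,\beta_i\le8/n\}$. Then $|J|\ge3n/4$ and
$$\|W_J\|_{\rm op}\le\frac Cn\,\|W\|_{B_\infty^n,B_\infty^n}\le\frac{C\,\|W\|_{T,S}}{r_T(n)\,r_S(n)}.$$
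Now use (5).

(ii) Let $M$ be the maximum of $\langle W,Z\rangle$ over all $Z$ whose rows and columns have length at most $1$. After changing signs of entries, a maximizer is adapted to $W$. The support function of an intersection of two convex bodies is the infimal convolution of their support functions. Hence $W=W'+W''$ with $\sum_i(a_i+b_i)=M$, where $a_i$ is the length of the $i$-th row of $W'$ and $b_i$ is the length of the $i$-th column of $W''$.

The set $J=\{i:a_i+b_i\le4M/n\}$ has at least $3n/4$ elements, and $\|W_J\|_{\rm HS}\le8M/\sqrt n$. By (5), $M\ge n\sqrt N/64$. $\square$

## 4 Interpolation results

We first collect some consequences of Hölder's inequality. Part (iii) is a rough form of the estimates in [GLMP, Theorem 5.1], which also describe the dependence on the exponents.

**Lemma 4.1** *Below, maxima are taken over real $m\in[1,n]$.*

(i) *If $T,S$ are intersections, then $\operatorname{rad}T\le\max_m r_T(m)$ and $\lambda_0\le\max_m r_T(m)r_S(m)$.*

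(ii) *If $T$ is an intersection and $1\le s\le n$, then*
$$\|x\|_T\le\frac{\max\{\sqrt s\,\|x\|_\infty,\ \|x\|_2\}}{\min\{r_T(s),\ r_T(n)\}}.$$

(iii) *If $T$ is an intersection or a hull and $1\notin\mathcal P$, then $\ell_*(T)\le C_{\mathcal P}\sqrt n\,r_T(n)$.*

**Proof:** (i) Let $0\ne x\in T$ and $1\le p\le\infty$. The function $u\mapsto\ln\|x\|_{1/u}$ is convex on $[0,1]$, with slopes in $[0,\ln n]$. Let $\ln m\in[0,\ln n]$ be the slope of a supporting line at $u=1/p$. Then $\nu_i\ge\|x\|_{p_i}\ge m^{1/p_i-1/p}\|x\|_p$ for every $i$. Consequently
$$\sup_{x\in T}\|x\|_p\le\max_m\,m^{1/p}/\varphi_T(m).\tag{6}$$
The case $p=2$ is the first assertion.

The functions $f(\sigma)=\ln\varphi_T(e^\sigma)$ and $g(\sigma)=\ln\varphi_S(e^\sigma)$ are convex on $[0,\ln n]$, with slopes in $[0,1]$. Let $\sigma_0$ minimize $f(\sigma)+g(\sigma)-\sigma$. There is $u\in[0,1]$ such that $\sigma_0$ minimizes both $f(\sigma)-u\sigma$ and $g(\sigma)-(1-u)\sigma$. At an interior point this is the sum rule for subdifferentials, and at an endpoint one takes for $u$ the one-sided derivative of $f$.

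Apply (6) to $T$ with $1/p=u$ and to $S$ with the conjugate exponent. Hölder's inequality gives $\lambda_0\le r_T(e^{\sigma_0})r_S(e^{\sigma_0})$.

(ii) Suppose that $\|x\|_2\le1$ and $\|x\|_\infty\le s^{-1/2}$. Then $\|x\|_p\le s^{1/p-1/2}$ for $p\ge2$, and $\|x\|_p\le n^{1/p-1/2}$ for $p\le2$.

(iii) For $p>1$ we have $\ell_*(B_p^n)\le C_p\,n^{1-1/p}$. Bound $\ell_*(T)$ by the minimum, respectively the sum, of the numbers $\nu_i\ell_*(B_{p_i}^n)$. $\square$

The next lemma shows that entries of $Z$ of size $\sqrt{m/s}$ are detected by a pair of vectors spread over about $m$ and $s$ coordinates. The sine in its proof plays the role of a Riesz product.

**Lemma 4.2** *Let $T,S$ be 1-symmetric and let $1\le m\le s\le n$. Let $Z$ be adapted to $W$, with $|Z_{ij}|\le\sqrt{m/s}$ for all $i,j$. Then*
$$\langle W,Z\rangle\le\frac{Cn\,\|W\|_{T,S}}{\varrho\;r_S(m)}$$
*in each of the following cases.*

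(a) *$\varrho=r_T(s)$, and either $s=n$ or all non-zero entries of $Z$ have modulus at least $\frac12\sqrt{m/s}$.*

(b) *$\varrho=\min\{r_T(s),r_T(n)\}$, and $T$ is an intersection.*

**Proof:** Put $\delta=m/n$ and $\theta=\sqrt{s/m}$. Let $y_1,\dots,y_n$ be independent, equal to $1$ and to $-1$ with probability $\delta/2$ each, and to $0$ otherwise. Define
$$x_j=\sin\Big(\theta\sum_iZ_{ij}y_i\Big).$$
Fix $i,j$. The variable $\xi=\theta\sum_{l\ne i}Z_{lj}y_l$ is symmetric and independent of $y_i$, and $\mathbb E\xi^2\le\theta^2\delta\le1$. Hence
$$\mathbb E\,y_ix_j=\delta\sin(\theta Z_{ij})\,\mathbb E\cos\xi,\qquad\mathbb E\cos\xi\ge1/2 .$$
Since $|\theta Z_{ij}|\le1$ and $Z_{ij}W_{ij}\ge0$, summation over $i,j$ gives
$$\frac{\sqrt{ms}}{3n}\,\langle W,Z\rangle\le\mathbb E\langle Wx,y\rangle\le\|W\|_{T,S}\,\varphi_S(m)\,\mathbb E\big(\|x\|_T\,Y\big).$$
Here $Y=1+\|y\|_1/m$, and we used (2). Note that $\mathbb EY=2$, $\mathbb EY^2\le5$ and $\mathbb E(Y\mid y_i)\le3$. It remains to show that $\mathbb E(\|x\|_TY)\le C\sqrt s/\varrho$.

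(a) If $s=n$, use $\|x\|_T\le\varphi_T(n)$. Otherwise $\sum_{i,j}|Z_{ij}|\le2\theta\sum_{i,j}Z_{ij}^2\le2\theta n$, so
$$\mathbb E\big(\|x\|_1Y\big)\le\theta\sum_{i,j}|Z_{ij}|\,\mathbb E\big(|y_i|Y\big)\le6\theta^2\delta n=6s.$$
By (2), $\mathbb E(\|x\|_TY)\le8\varphi_T(s)$.

(b) We have $\|x\|_\infty\le1$ and $\mathbb E\|x\|_2^2\le\theta^2\delta n=s$. Lemma 4.1(ii) gives $\mathbb E\|x\|_T^2\le2s/\varrho^2$, and the Cauchy–Schwarz inequality completes the proof. $\square$

**Remark 4.3** By transposition, the lemma remains true with $T$ and $S$ interchanged in the denominator and in (a), (b). We apply it to the following decomposition. Given $D_1\ge1$, write
$$Z=\sum_{D}Z_D+Z',\tag{7}$$
where $D$ runs over those of the numbers $1,4,16,\dots$ that are smaller than $D_1$, and $Z_D$ keeps the entries of $Z$ with modulus in $(\frac12D^{-1/2},D^{-1/2}]$. All the pieces are adapted to $W$, and $|Z'_{ij}|\le D_1^{-1/2}$.

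## 5 Linear widths of interpolated bodies

In view of (4) and Lemma 4.1(iii), the two theorems of this section contain Theorems A and B. Let $\eta$ be the smallest non-zero value of $|1/2-1/p|$ for $p\in\mathcal P$, with $\eta=1/2$ if $\mathcal P=\{2\}$.

**Theorem 5.1** *Let $T,S$ be intersections with exponents in $[1,\infty]$, and put*
$$\Theta=\sqrt N\,\big(r_T(n)\operatorname{rad}S+r_S(n)\operatorname{rad}T\big).$$

(i) $\lambda_k(T,S)\ge c_{\mathcal P}\min\{\lambda_0,\Theta\}$.

(ii) *If $1\notin\mathcal P$, then $\lambda_k(T,S)\le C_{\mathcal P}\min\{\lambda_0,\Theta\}$.*

**Proof:** (i) Let $W=I-A$ with $\operatorname{rank}A\le k$, and let $a=\|W\|_{T,S}$. We may assume that $a\le\varepsilon\lambda_0$, where $\varepsilon\le1/8$ is a small constant depending on $\eta$. Take $Z$ from Lemma 3.2. Let $m_0$ maximize $r_Tr_S$ on $[1,n]$. By Lemma 4.1(i),
$$a\le\varepsilon\,r_T(m_0)\,r_S(m_0).\tag{8}$$

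If $r_T(m_0)\le r_T(n)$, then Lemma 4.2(b) with $m=s=m_0$ gives $\langle W,Z\rangle\le C\varepsilon n$, which is impossible for small $\varepsilon$. Thus $r_T(m_0)>r_T(n)$. Since $\ln r_T(s)$ is a concave function of $\ln s$,
$$r_T(s)\ge r_T(n)\qquad\text{for } m_0\le s\le n.\tag{9}$$

Let $m_1$ be the largest maximizer of $r_S$ on $[1,n]$. Put $s_1=\max\{m_0,m_1\}$ and use (7) with $D_1=s_1/m_1$. If a piece $Z_D$ is present, then $m_1<m_0/D\le m_0$. To the right of $m_1$, the slope of $\ln r_S(m)$ as a function of $\ln m$ is negative, hence at most $-\eta$. Therefore $r_S(m_0/D)\ge D^\eta r_S(m_0)$. Lemma 4.2(a) with $m=m_0/D$ and $s=m_0$, together with (8), gives
$$\langle W,Z_D\rangle\le C\varepsilon nD^{-\eta}.$$
For small $\varepsilon$ these terms sum to at most $n/128$. Hence $\langle W,Z'\rangle\ge n\sqrt N/128$.

Apply Lemma 4.2(b) to $Z'$ with $m=m_1$ and $s=s_1$. By (9) and Lemma 4.1(i),
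$$a\ge c\sqrt N\,r_T(n)\,r_S(m_1)\ge c\sqrt N\,r_T(n)\operatorname{rad}S .$$
Interchanging $T$ and $S$ gives the other term of $\Theta$.

(ii) Put $\Theta'=k^{-1/2}(\ell_*(T)\operatorname{rad}S+\ell_*(S)\operatorname{rad}T)$, so that $\Theta'\le C_{\mathcal P}\Theta$. If $\Theta'>\lambda_0$, take $A=0$. Otherwise $\Theta'\le\operatorname{rad}T\operatorname{rad}S$, whence $\ell_*(T)\le\sqrt k\operatorname{rad}T$. Lemma 3.1 with $\kappa=k$ then gives $\lambda_k\le C\Theta'$. $\square$

**Theorem 5.2** *Let $T,S$ be hulls with exponents in $[1,\infty]$ and $r_T(1)=r_S(1)=1$. Let $\Psi$ be as in Theorem B, and put*
$$\Theta=\sqrt N\min_{1\le D\le n}\Psi(D)+N\,r_T(n)\,r_S(n).$$

(i) $\lambda_k(T,S)\ge c_{\mathcal P}\min\{\lambda_0,\Theta\}$.

(ii) *If $1\notin\mathcal P$, then $\lambda_k(T,S)\le C_{\mathcal P}\min\{\lambda_0,\Theta\}$.*

**Proof:** (i) Let $W=I-A$ with $\operatorname{rank}A\le k$. We may assume that $a=\|W\|_{T,S}\le\lambda_0/8$. Lemma 3.2(i) accounts for the second term of $\Theta$.

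Take $Z$ from Lemma 3.2(ii), use (7) with $D_1=n$, and write $Z_n=Z'$. Apply Lemma 4.2(a) and its transposed form to $Z_D$, with $(m,s)=(1,D)$ and with $(m,s)=(n/D,n)$. These four estimates say that $\langle W,Z_D\rangle\le Cna/\Psi(D)$. Summing over all pieces,
$$\sqrt N\le Ca\sum_D\frac1{\Psi(D)}.\tag{10}$$

The function $\Psi$ is a maximum of finitely many multiples of powers $D^w$, where $w=\pm(1/2-1/p)$ and $p\in\mathcal P$. Write $\Psi=\max\{\Psi_0,\Psi_1\}$, where the constant $\Psi_0$ collects the terms with $w=0$ and $\Psi_1$ collects the others. An empty maximum is $0$. Since $\min\Psi=\max\{\Psi_0,\min\Psi_1\}$, we may treat the two parts separately.

If $\Psi_1\neq0$, then $\ln\Psi_1(D)$ is a convex function of $\ln D$ whose slopes have modulus at least $\eta$. The sum in (10) is therefore at most $C_{\mathcal P}/\min\Psi_1$, and $a\ge c_{\mathcal P}\sqrt N\min\Psi_1$.

Up to interchanging $T$ and $S$, a term of $\Psi_0$ has the form $\nu\,r_S(m)$, where $\nu B_2^n\subset T$ and $m\in\{1,n\}$. Apply Lemma 4.2(b) to $Z$, with $\nu B_2^n$ in place of $T$ and with $s=m$. It gives $a\ge c\sqrt N\,\nu\,r_S(m)$. This proves (i).

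(ii) Let $T=\operatorname{conv}\bigcup_i\nu_iB_{p_i}^n$ and $S=\operatorname{conv}\bigcup_j\mu_jB_{q_j}^n$, so that $\max\nu_i=\max\mu_j=1$. Then
$$\|W\|_{T,S}=\max_{i,j}\nu_i\mu_j\|W\|_{B_{p_i}^n,B_{q_j}^n},\qquad\lambda_0=\max\{1,\ r_T(n)r_S(n)\}.$$
If $\Theta>\lambda_0/4$, take $A=0$. Otherwise $r_T(n)r_S(n)<\lambda_0$, so $\lambda_0=1$ and $\Theta\le1/4$. Rounding a minimizer of $\Psi$, we find an integer $D\in[n]$ with $\sqrt N\,\Psi(D)\le2\Theta\le1/2$. As $\Psi(D)\ge r_T(D)\ge D^{-1/2}$, we have $D\ge4N$. Put $\kappa=\lfloor D/(2N)\rfloor\ge D/(4N)$.

For a pair $(p,q)=(p_i,q_j)$ write $u=1/2-1/p$ and $v=1/2-1/q$. We have $\ell_*(B_p^D)\le C_{\mathcal P}D^{1/2+u}$ and $\operatorname{rad}B_p^D\le1+D^u$. By Lemma 3.1 in $\mathbb R^D$ and Markov's inequality, there is a $D\times D$ matrix $W_0$ with $\operatorname{rank}(I-W_0)\le\kappa$ such that, for all pairs at once,
$$\|W_0\|_{B_p^D,B_q^D}\le C_{\mathcal P}\big(\sqrt N\,(D^u+D^v)+ND^{u+v}\big).$$

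Form the block diagonal matrix with $J=\lceil n/D\rceil\le2n/D$ copies of $W_0$, and let $W$ be its upper left $n\times n$ corner. Then $\operatorname{rank}(I-W)\le J\kappa\le k$. Hölder's inequality over the blocks gives
$$\|W\|_{B_p^n,B_q^n}\le J^{\max\{u+v,\,0\}}\,\|W_0\|_{B_p^D,B_q^D}.$$
If $u+v\le0$, it follows that
$$\nu_i\mu_j\|W\|_{B_p^n,B_q^n}\le C_{\mathcal P}\big(\sqrt N\,\Psi(D)+N\Psi(D)^2\big)\le C_{\mathcal P}\Theta.$$
If $u+v>0$, then
$$\nu_i\mu_j\|W\|_{B_p^n,B_q^n}\le C_{\mathcal P}\,\nu_i\mu_j\Big(\sqrt N\big(n^u(n/D)^v+(n/D)^un^v\big)+Nn^{u+v}\Big)\le C_{\mathcal P}\Theta .\qquad\square$$

**Remark 5.3** If $1\in\mathcal P$, each Gaussian average in these proofs acquires a factor of at most $C\sqrt{\ln(en)}$, by (4). Part (ii) then holds with an extra factor $\sqrt{\ln(en)}$ in Theorem 5.1 and $\ln(en)$ in Theorem 5.2.

## 6 Gelfand and Kolmogorov widths

Theorem C needs one lower and one upper estimate for Gelfand widths. The first uses the extreme point argument of Pietsch and Stesin (see [P]).

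**Lemma 6.1** *For all 1-symmetric bodies $T,S$ and every $m\in[n]$,*
$$d^k(T,S)\ge c\,r_S(m)\min\Big\{r_T(m),\ \big(N\,r_T(m)\,r_T(n)\big)^{1/2}(m/n)^{1/4}\Big\}.$$

**Proof:** Let $\operatorname{codim}E\le k$ and let $P$ be the orthogonal projection onto $E^\perp$. Choose $J\subset[n]$ with $|J|=m$ and $\operatorname{tr}P_J\le m/N$. At least $m/3$ eigenvalues of $P_J$ are at most $3/(2N)\le3/4$. For $u\in\mathbb R^J$ in the span of the corresponding eigenvectors, the vector $z=u-Pu\in E$ satisfies
$$\sum_{i\in J}z_i^2\ge\frac{\|u\|_2^2}{16},\qquad\sum_{i\notin J}z_i^2\le\|Pu\|_2^2\le\frac{3\|u\|_2^2}{2N}.$$
These vectors $z$ form a subspace $V\subset E$ of dimension at least $m/3$.

Let $z$ be an extreme point of $V\cap B_\infty^n$. It has at least $m/3$ coordinates of modulus $1$, so $\sup_{y\in S}\langle z,y\rangle\ge m/(3\varphi_S(m))$. Also $\sum_{i\notin J}z_i^2\le24m/N$. For $h>0$, the coordinates of $z$ that lie in $J$ or exceed $h$ in modulus have $\ell_1$-norm at most $m+24m/(Nh)$. By (2),
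$$\|z\|_T\le\varphi_T(m)\Big(2+\frac{24}{Nh}\Big)+h\,\varphi_T(n).$$
The best choice of $h$ gives $\|z\|_T\le2\varphi_T(m)+10\sqrt{\varphi_T(m)\varphi_T(n)/N}$. The vector $z/\|z\|_T\in T\cap E$ proves the lemma. $\square$

The second estimate comes from random partitions. The count of collisions follows the analysis of expander matrices in [BGIKS]. Partitions were used for widths in mixed norms in [MR].

**Lemma 6.2** *Let $n\ge2$ and $t=\lfloor\sqrt n\rfloor$. There is a subspace $E\subset\mathbb R^n$ of codimension at most $n/2$ such that*
$$x_m^*\le C\sqrt{\frac{\ln(en)}{tm}}\ \sum_{j\le t}x_j^*\qquad\text{for all }x\in E,\ m\le t.$$

**Proof:** Let $b=\lceil6\ln(en)\rceil$. For each integer $1\le l\le t/b$, choose independently a uniformly random map $h_l$ from $[n]$ to a set of size $\lceil n/(lb)\rceil$. Cut each fibre of $h_l$ into *cells* of size $lb$ and at most one smaller cell. This gives a partition of $[n]$ into at most $3n/(lb)$ cells. Let $E$ consist of the vectors whose coordinates sum to zero over every cell of every partition. Its codimension is at most $3n\ln(en)/b\le n/2$.

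Put $d(m)=\lfloor\sqrt{t/(mb)}\rfloor$, so that $m\sum_{l\le d(m)}lb\le t$. For $F\subset G\subset[n]$ with $|F|=m\ge1$ and $|G|=r\le t$, let
$$V(F,G)=\sum_{l\le d(m)}\Big(\big|\{j\in G:h_l(j)\in h_l(F)\}\big|-|h_l(F)|\Big).$$
List $G$ in any order that starts with $F$. Then $V(F,G)$ counts the pairs $(l,j)$ with $l\le d(m)$ and $j\in G$ such that $h_l(j)=h_l(i)$ for some earlier $i\in F$.

Reveal the values $h_l(j)$ in this order. Given the past, the pair $(l,j)$ is counted with probability at most $mlb/n$, and these bounds sum to at most $rt/n\le r/\sqrt n$. Hence $\mathbb E\,n^{V(F,G)/2}\le e^r$, and $V(F,G)>10r$ has probability at most $e^rn^{-5r}$. There are at most $(2n)^r$ pairs $(F,G)$ with $|G|=r$, and $\sum_{r\ge1}(2en^{-4})^r<1$. So we can fix the maps in such a way that $V(F,G)\le10|G|$ for all these pairs.

Let $x\in E$ and $m\le t$, and choose a permutation $\pi$ with $|x_{\pi(j)}|=x_j^*$. Let $w_j$ be the number of $l\le d(m)$ for which $\pi(j)$ shares a cell of the $l$-th partition with some $\pi(i)$, $i\le\min\{m,j-1\}$. For $r\le t$ take $G=\pi([r])$ and $F=\pi([\min\{m,r\}])$. Since $d$ is non-increasing, $\sum_{j\le r}w_j\le V(F,G)\le10r$. The sizes of the cells give $\sum_{j\le n}w_j\le t$. Summation by parts now yields
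$$\sum_{j\le n}w_jx_j^*\le10\sum_{j\le t}x_j^*.$$

In each cell, the largest modulus of a coordinate is at most the sum of the other moduli. Adding over the cells of the first $d(m)$ partitions that meet $\pi([m])$, we get $d(m)\sum_{j\le m}x_j^*\le2\sum_jw_jx_j^*$. Thus
$$(d(m)+1)\,m\,x_m^*\le21\sum_{j\le t}x_j^*.$$
Since $d(m)+1\ge\sqrt{t/(mb)}$, the lemma follows. $\square$

**Proof of Theorem C:** (i) Let $\Lambda=\max_{m\in[n]}r_T(m)r_S(m)$, attained at $m_0$, and let $Q(m)=\sqrt m\,r_T(m)r_S(m)$. Put $\omega=c^{-1}\max\{d^k(T,S),d_k(T,S)\}$, with $c$ from Lemma 6.1. That lemma says that, for every $m\in[n]$,
$$\min\Big\{\big(r_T(m)r_S(m)\big)^2,\ \ N\,n^{-1/2}\,r_T(n)\,r_S(m)\,Q(m)\Big\}\le\omega^2.\tag{11}$$
The same holds with $T$ and $S$ interchanged. If $\Lambda\le\omega$, the claim follows from (3). Assume that $\Lambda>\omega$, and put $H=\sqrt n\,\omega^2/\Lambda$. At $m=m_0$, inequality (11) gives
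$$N\sqrt{m_0}\;r_T(n)\,r_S(m_0)\le H.\tag{12}$$
For arbitrary $m$, since $r_T(n)/\sqrt n\le r_T(m)/\sqrt m$ and $N\ge1$, it gives
$$r_T(n)\,r_S(m)\,Q(m)\le\sqrt n\,\omega^2=\Lambda H.\tag{13}$$

We claim that
$$\sqrt N\,r_T(n)\,r_S(m)\le H\qquad\text{for all } m\in[n].\tag{14}$$
If $r_S(m)\le\sqrt{Nm_0}\,r_S(m_0)$, this follows from (12). Otherwise $m>m_0$, because $\sqrt m\,r_S(m)$ is non-decreasing. Then $Q(m)\ge\sqrt{m_0}\,r_T(m_0)\,r_S(m)\ge\sqrt N\Lambda$, and (14) follows from (13).

Both (12) and (14) also hold with $T$ and $S$ interchanged. Multiplying the two versions of (12) gives $N^2\Lambda\,r_T(n)r_S(n)\le H^2$. Since $r_T(n)r_S(n)\le\Lambda$, we obtain $N\,r_T(n)r_S(n)\le H$.

Insert these estimates, together with (3) and (4), into Lemma 3.1 with $\kappa=k$. The result is $\lambda_k\le CH\ln(en)$. Also $\lambda_k\le\lambda_0\le\Lambda\ln(en)$. Therefore
$$\lambda_k\le C\sqrt{\Lambda H}\,\ln(en)=C\,n^{1/4}\ln(en)\,\omega .$$

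(ii) Here $\sup_{x\in T}\langle x,y\rangle=\max\{\|y\|_\infty,\|y\|_1/t\}$, so $\lambda_0=1$. If $y\in S$ lies in Kashin's subspace, then $\|y\|_\infty\le\|y\|_2\le C\sqrt{t/n}$ and $\|y\|_1/t\le t^{-1/2}$. Hence $d_k(T,S)\le Cn^{-1/4}$.

Every $x\in T$ satisfies $\sum_{j\le t}x_j^*\le1$. If $x$ also lies in the subspace of Lemma 6.2, then
$$\sup_{y\in S}\langle x,y\rangle\le\Big(\sum_{m\le t}(x_m^*)^2\Big)^{1/2}+\sqrt t\,x_t^*\le\frac{C\ln(en)}{\sqrt t}.$$
This bounds $d^k(T,S)$.

Finally, let $W=I-A$ with $\operatorname{rank}A\le k$ and $a=\|W\|_{T,S}\le1/8$, and take $Z$ from Lemma 3.2. Write $Z=Z'+Z''$, where $Z''$ keeps the entries of modulus greater than $t^{-1/2}$. Each column of $Z''$ lies in $S$, and each $e_j$ lies in $T$. Thus
$$\langle W,Z''\rangle=\sum_j\langle We_j,Z''e_j\rangle\le na.$$
To $Z'$ apply Lemma 4.2(a) with $m=n/t$ and $s=n$. Since $r_T(n)=\sqrt n/t$ and $r_S(n/t)=t/\sqrt n$, it gives $\langle W,Z'\rangle\le Cna$. Hence $n/64\le Cna$, that is, $a\ge c$. $\square$

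## 7 The approximate reconstruction problem

In [GLMP] the measurements are $\langle X_i,x\rangle$, $i\le k$, where the $X_i$ are independent copies of an isotropic $L$-subgaussian vector $X$. This means that $\mathbb E\langle X,x\rangle^2=\|x\|_2^2$ and $\mathbb P(|\langle X,x\rangle|\ge uL\|x\|_2)\le2e^{-u^2}$ for all $x\ne0$ and $u\ge1$. The simplest linear estimator is
$$\hat x=\frac1k\sum_{i\le k}\langle X_i,x\rangle X_i.$$
It does not depend on $T$, yet for intersections it is optimal whenever any linear method is useful.

**Corollary 7.1** *Let $T,S$ be intersections with $1\notin\mathcal P$. Then either $\lambda_k(T,S)\ge c_{\mathcal P}\lambda_0$, or*
$$\mathbb E\sup_{x\in T,\,y\in S}\langle x-\hat x,y\rangle\le C_{\mathcal P,L}\,\lambda_k(T,S).$$

**Proof:** We use the following known bound for bounded sets $U\subset\mathbb R^n$ containing the origin (see [D, Me]):
$$\mathbb E\sup_{z\in U}\Big|\frac1k\sum_{i\le k}\langle X_i,z\rangle^2-\|z\|_2^2\Big|\le C_L\Big(\frac{\ell_*(U)\operatorname{rad}U}{\sqrt k}+\frac{\ell_*(U)^2}{k}\Big).$$
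Let $\Theta'$ be as in the proof of Theorem 5.1(ii). If $\Theta'>\lambda_0$, Theorem A gives the first alternative. Otherwise take $U=T/\operatorname{rad}T+S/\operatorname{rad}S$. Then $\operatorname{rad}U\le2$ and $\ell_*(U)/\sqrt k=\Theta'/(\operatorname{rad}T\operatorname{rad}S)\le1$. By polarization the expected error is at most $C_L\Theta'$, and $\Theta'\le C_{\mathcal P}\lambda_k$ by Theorem A. $\square$

We end with two examples. In both, $k=\lfloor n/2\rfloor$ and $S=B_{4/3}^n$, so the error is measured in $\ell_4^n$.

**Example 7.2** Let $T=B_\infty^n\cap n^{2/3}B_1^n$. Then $\lambda_0\sim n^{1/6}=r_T(n)$ and $\operatorname{rad}S=1$, so Theorem 5.1(i) gives $\lambda_k\sim n^{1/6}$.

Now let $E$ be Kashin's subspace. For $x\in T\cap E$ we have $\|x\|_4\le\|x\|_2^{1/2}\le Cn^{1/12}$. For $y\in S\cap E$ we have $\|y\|_2\le Cn^{-1/4}$, while $\operatorname{rad}T\le n^{1/3}$. Thus both $d^k$ and $d_k$ are at most $Cn^{1/12}$.

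With suitable measurements, choosing any point of $T$ consistent with the data therefore gains a power of $n$ over the zero estimator. No linear method gains more than a constant factor.

**Example 7.3** Let $T=\operatorname{conv}(B_{4/3}^n\cup n^{-1/4}B_4^n)$. Then $\lambda_0=1$ and $\Psi(D)=\max\{D^{-1/4},(D/n)^{1/4}\}$. Theorem 5.2 gives $\lambda_k\sim n^{-1/8}$, attained with blocks of length about $\sqrt n$.

For Gaussian $X_i$, on the other hand, the off-diagonal entries of the map $x\mapsto\hat x$ have expected modulus at least $c/\sqrt n$. Since $T\supset n^{-1/2}B_\infty^n$, the expected worst-case error of $\hat x$ is at least $c$, already in the first coordinate. So Corollary 7.1 does not extend to hulls.
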